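# Sharpening Style, Forgetting Again: A Dichotomy for SFT and RFT over Long Task Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Which ways of fine-tuning on correct answers keep forgetting, and which ones settle down? We study a linear-softmax policy on arbitrary sequences of tasks that share a semantic rule with margin $m$, where each answer can be written in several styles. Over $T$ steps, reinforcement fine-tuning (RFT) accumulates $O(\log T)$ forgetting from every checkpoint, with exact gradients or with sampled GRPO or RLOO updates. For cross-entropy training on correct targets, the worst case is governed by one number, the *sharpening* $\Psi_*$ of the teacher. Forgetting is $O(\log T)$ if $\Psi_*=0$ and has order $\sqrt{\Psi_*T}$ otherwise. The one exception is a noisy teacher that is on-policy in expectation, for which our lower bound has exponent $1/2-O(m^2)$. In particular, self-training has a sharp threshold at temperature one. Supervised fine-tuning (SFT) with a nonuniform teacher can be made to lose and regain the same rehearsed prompt $\Theta(\sqrt T)$ times from every checkpoint. Finally, no token reweighting of SFT that reacts to ties avoids an $\Omega(\sqrt T)$ lower bound.

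## 1 Introduction

Foundation models are fine-tuned many times, and each stage can damage what earlier stages taught. Experiments find less damage under RFT than under SFT (Chen et al., 2026; Lai et al., 2026), although RFT is not immune (Luo et al., 2026). The gap has been attributed to on-policy data (Chen et al., 2026) and to small KL movement (Shenfeld et al., 2026). A growing literature tries to close it by reweighting the tokens in the SFT loss (Wu et al., 2025; Lin et al., 2025; Diao et al., 2026).

Liang et al. (2026) isolate one cause. In their linear-softmax model, several tokens express the same answer in different *styles*. Exact policy gradients preserve a checkpoint with no style preference, while SFT absorbs the teacher's preference and makes semantic errors. Their guarantee for RFT needs exact symmetry within each class, which a single sampled action can break (their Appendix D.1). Their lower bound for SFT covers a short interval, and the error vanishes under continued training (their Proposition D.1). This leaves the long-run question open:

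> *Over a long sequence of compatible tasks, with no symmetry in the checkpoint, which learning rules keep forgetting, and how often?*

We keep their policy and their semantic–style decomposition. In place of Gaussian prompts we allow any sequence of prompt distributions with a common margin.

Our contributions are the following.

- **Logarithmic forgetting under RFT.** Exact policy gradient, GRPO and RLOO accumulate $O(\log T)$ forgetting for every checkpoint, step size and task sequence (Theorem 1).
- **A dichotomy for correct teachers.** Teachers may be random and may depend on the student's current style. An explicit one-step criterion separates logarithmic from polynomial forgetting (Theorem 2 and Corollary 3).
- **Complete forgetting from every checkpoint.** On one i.i.d. stream of correct demonstrations, SFT drives the accuracy on an old prompt to $e^{-\Omega(\sqrt T)}$. RFT on the same prompts never lowers it (Theorem 4).
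- **A lower bound for reweighted SFT.** Every symmetric token reweighting that reacts to ties has $\Omega(\sqrt T)$ worst-case forgetting (Theorem 5).

These results share a mechanism. Every correction of a semantic error moves the weights along the shared semantic direction. The total amount of relearning is therefore limited by the growth of the weight norm. Under RFT this growth is logarithmic. A sharpening teacher can make the style weights grow like $\sqrt T$ on prompts that are already solved, and we show that this growth can be converted into a proportional number of forgetting events.

**Additional related work.** Appendix A compares our results with earlier work and credits the techniques we use.

## 2 Preliminaries

### 2.1 Problem setup

**Semantic classes.** The vocabulary $\mathcal A=\mathcal A_0\cup\mathcal A_1$ has two classes of $M\ge2$ tokens. The tokens of each class are indexed by the styles $1,\dots,M$. Fix a unit vector $u\in\mathbb R^p$ with $p\ge 2M$, and a margin $0<m\le 1/4$. Prompts lie in
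$$\mathcal X=\{x:\|x\|\le1,\ |\langle u,x\rangle|\ge m\}.$$
Class $1$ is correct if $\langle u,x\rangle>0$, and class $0$ is correct otherwise.

**Policy.** A matrix $W\in\mathbb R^{2M\times p}$ with rows $w_a$ defines $\pi=\operatorname{softmax}(Wx)$. Let $P=P(W,x)$ be the probability of the correct class, and put $\varepsilon=1-P$. Let $\pi^+$ and $\pi^-$ be $\pi$ conditioned on the correct class and on the wrong class. Vectors and matrices indexed by one class are padded with zeros when needed. A checkpoint is *fitted* if $P\ge0.99$ on all of $\mathcal X$.

Following Liang et al. (2026), let $\alpha^{(b)}$ be the mean row of class $b$, and put $\Delta\alpha=\alpha^{(1)}-\alpha^{(0)}$. The style channel $\beta$ has rows $\beta_a=w_a-\alpha^{(b)}$ for $a\in\mathcal A_b$.

*Notation.* Let $U$ have rows $u/\sqrt{2M}$ on $\mathcal A_1$ and $-u/\sqrt{2M}$ on $\mathcal A_0$. Put
$$\mu=m\sqrt{2/M},\qquad D(W)=\min_{\gamma\ge0}\|W-\gamma U\|_F .$$

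**Tasks.** A task is a distribution $\mathcal D$ on $\mathcal X$ together with a permutation matrix $\Pi$ that renames the teacher's styles. Different tasks can thus favor different styles, but all tasks share the semantic rule.

### 2.2 Learning rules

Each rule has a constant step size $\eta>0$ and the form
$$W_{t+1}=W_t+\eta\,g_tx_t^\top .$$
Expectations in this subsection are conditional on the current weights and prompt.

**RFT rules.** These have $g=\lambda(q^+-q^-)$. Here $\lambda\in[0,1]$, and $q^+,q^-$ are probability vectors on the correct and wrong classes. All three may be random, subject to
$$\mathbb E[\lambda q^\pm]=\mathbb E[\lambda]\,\pi^\pm,\qquad \mathbb E[\lambda]\le K\varepsilon\tag{1}$$
for a constant $K\ge1$.

The exact policy gradient has $\lambda=P\varepsilon$ and $q^\pm=\pi^\pm$. For sampled rules, draw $K$ actions from $\pi$, of which $n$ are correct. Let $q^\pm$ be the empirical distributions of the correct and wrong samples. An on-policy GRPO step without a KL penalty (Shao et al., 2024) has $\lambda=\sqrt{n(K-n)}/K$. RLOO (Kool et al., 2019) has $\lambda=n(K-n)/(K(K-1))$. Both satisfy (1): given $n$, the two groups are i.i.d. from $\pi^+$ and $\pi^-$, and $\lambda=0$ unless some sample is wrong.

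**Imitation rules.** A *teacher* $Q$ assigns to each strictly positive distribution $r$ on the $M$ styles a random distribution $q'\sim Q(r)$ on those styles. On a task with renaming $\Pi$, the learner draws $q'\sim Q(\Pi^{-1}\pi^+)$ and places the target $q=\Pi q'$ on the correct class. It then takes the cross-entropy step
$$g=q-\pi .$$
Every target is semantically correct. The main examples are:

- SFT with a fixed preference $\rho$, where $q'$ is $\rho$ (a *soft* target) or a one-hot sample from $\rho$;
- soft self-training at temperature $\theta$, where $q'_a\propto r_a^{1/\theta}$;
- rejection sampling, where $q'$ is the empirical distribution of a fixed number of samples from $r$.

A teacher is *unbiased* if $\mathbb E q'=r$ for all $r$, and *biased* otherwise.

### 2.3 Continual learning

A *stream* chooses a task $(\mathcal D_t,\Pi_t)$ at each step $t=0,\dots,T-1$ and draws $x_t\sim\mathcal D_t$. The choice may be random and may depend on the past.

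Write $a_{\mathcal D}(W)=\mathbb E_{x\sim\mathcal D}P(W,x)$. If $t_1<t_2<\cdots$ are the steps at which $\mathcal D$ is presented, its *cumulative forgetting* is
$$F_T(\mathcal D)=\sum_j\big[a_{\mathcal D}(W_{t_j+1})-a_{\mathcal D}(W_{t_{j+1}})\big]_+ .$$
This is the accuracy lost between rehearsals, a quantitative form of the forgetting events of Toneva et al. (2019). We study
$$\mathfrak F_T(W_0)=\sup_{\text{streams},\ \mathcal D}\ \mathbb E\,F_T(\mathcal D).$$

Our lower bounds use tasks consisting of one prompt. The *lead* on a prompt is the largest correct logit minus the largest wrong logit. Put $\Lambda=\log(99M)$. A *relapse* is a pair of consecutive presentations of a prompt such that the lead is at least $\Lambda$ after the first and at most $-\Lambda$ before the second. A relapse flips the greedy answer and takes $P$ from at least $0.99$ to at most $0.01$. It therefore adds at least $0.98$ to $F_T$.

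## 3 Main Results

We first bound the forgetting of RFT (Section 3.1) and then classify teachers (Section 3.2). Section 3.3 strengthens the lower bound for ordinary SFT, and Section 3.4 treats reweighted losses.

### 3.1 RFT: retention without symmetry

**Theorem 1 (Logarithmic forgetting under RFT).** *For every RFT rule, checkpoint $W_0$, stream and $T\ge1$,*
$$\mathbb E\sum_{t<T}\ \sup_{x\in\mathcal X}\big|P(W_{t+1},x)-P(W_t,x)\big|\ \le\ \frac{2D(W_0)+\sqrt\eta}{\mu}+\frac{\log(MKT)+2\eta}{\mu^2}.$$
*The same bound holds for $\mathfrak F_T(W_0)$.*

The proof is given in Appendix C.1.

The theorem also covers tasks that are never rehearsed. An initial style preference costs only the additive term in $D(W_0)$. The bound limits repeated losses. It does not exclude losing a task once and failing to recover it.

**Remark 1 (The logarithm is necessary).** Exact RFT from $W_0=0$ keeps $\beta=0$, and on a class-1 prompt it adds $(2\eta/M)P\varepsilon x$ to $\Delta\alpha$ (Liang et al., 2026, Theorems 1 and 2). For a unit vector $u'\perp u$, the prompts $x_\pm=mu\pm u'/2$ have negative inner product. Train on $x_+$ until its lead is at least $\Lambda$, then on $x_-$ until the lead on $x_+$ is at most $-\Lambda$, and repeat. Each round changes $\Delta\alpha$ by $O(1)$. In round $k$ we therefore have $P\varepsilon\ge e^{-O(k)}$, and the round lasts $e^{O(k)}$ steps. This gives $\Omega(\log T)$ relapses.

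### 3.2 Imitation: sharpening decides the rate

For a teacher $Q$, define
$$\Psi(r)=\mathbb E_{q\sim Q(r)}\big[\,2\langle q-r,\log r\rangle+\eta\|q-r\|^2\,\big],\qquad \Psi_*=\sup_r\Psi(r).\tag{2}$$
If $\ell$ is $\log r$ minus its mean, then $\eta\Psi(r)=\mathbb E\|\ell+\eta(q-r)\|^2-\|\ell\|^2$. Thus $\Psi$ measures how much one step on a solved unit-norm prompt enlarges the style logits. We call $\Psi_*$ the *sharpening* of the teacher. Taking $r$ uniform shows $\Psi_*\ge0$, and always $\Psi_*\le2\log M+2\eta$.

**Theorem 2 (Forgetting dichotomy).** *Consider the imitation rule of any teacher $Q$.*

*(i) (Upper bound) For every $W_0$ and $T\ge1$,*
$$\mathfrak F_T(W_0)\le\sup_{\text{streams}}\mathbb E\sum_{t<T}\varepsilon_t\le\frac{4D(W_0)+2\sqrt{\eta(1+\Psi_*T)}}{\eta\mu}+\frac{2\log(MT)+4\eta}{\eta\mu^2}.$$

*(ii) (Biased teachers) Suppose $\Psi_*>0$ and $Q$ is biased. There is a nonempty open set of fitted checkpoints such that, from each of them and for all large $T$, some stream causes at least $c\sqrt{\Psi_*T}$ relapses of one fixed prompt with probability at least $1/2$. The constant $c>0$ depends only on $M$ and $\eta$.*

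*(iii) (Unbiased teachers) There are $m_0,C>0$, depending only on $M$ and satisfying $Cm_0^2\le1/4$, with the following property. If $\Psi_*>0$, $Q$ is unbiased and $m\le m_0$, then $\mathfrak F_T(W_0)=\Omega(T^{1/2-Cm^2})$ on a nonempty open set of fitted checkpoints.*

*Consequently, for $m\le m_0$, forgetting is $O(\log T)$ from every checkpoint if and only if $\Psi_*=0$.*

**Corollary 3 (Temperature and sampling).** *Let $\eta\le4$.*

*(i) A fixed soft target $\rho$ has $\Psi_*=0$ if and only if $\rho$ is uniform.*

*(ii) Soft self-training has $\Psi_*=0$ if and only if $\theta\ge1$. For $1/2\le\theta<1$ we have $\Psi_*=\Theta(1-\theta)$, so worst-case forgetting has order $\sqrt{(1-\theta)T}$ for large $T$.*

*(iii) Every teacher whose target is the empirical distribution of finitely many i.i.d. samples has $\Psi_*>0$.*

The proofs are given in Appendices C.2 and C.3.

In the worst case, on-policy targets are therefore neither necessary nor sufficient for retention. The uniform soft target is safe, although its KL divergence from $\pi^+$ can be arbitrarily large. Rejection sampling is on-policy in expectation, yet it forgets polynomially at small margins. Closeness to the policy does not decide the regime either. For $\theta<1$, the self-training target is within KL divergence $M(1/\theta-1)^2$ of $\pi^+$ on every prompt, and it still has the $\sqrt T$ rate. GRPO and RLOO tolerate sampling because their update vanishes when all samples are correct.

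### 3.3 SFT: complete forgetting from every checkpoint

Some restriction on the checkpoint is needed in Theorem 2, because soft self-training preserves $\beta=0$ at every temperature. Ordinary SFT needs no restriction.

**Theorem 4 (Separation from every checkpoint).** *Let $\rho$ be nonuniform, and run SFT with soft or sampled targets. There is a prompt $x_{\rm old}\in\mathcal X$ such that the following holds for every $W_0$. For each large $T$, there are at most $M!$ single-prompt tasks, independent of $W_0$, such that drawing them i.i.d. for $n=\lfloor T/2\rfloor$ steps has these effects.*

*(i) (SFT forgets completely) With probability $1-o(1)$, $P(W_n,x_{\rm old})\le e^{-\Omega(\sqrt T)}$.*

*(ii) (RFT does not forget) On the same prompts, under every RFT rule, $P(W_t,x_{\rm old})$ is nondecreasing for $t\le n$.*

*(iii) (SFT keeps forgetting) With probability $1-o(1)$, the remaining steps can be chosen to cause $\Omega(\sqrt T)$ relapses of one fixed prompt. Hence $\mathfrak F_T(W_0)=\Theta(\sqrt T)$.*

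The proof is given in Appendix C.4.

Parts (i) and (ii) use no adaptivity, and they apply however confident the initial checkpoint is. The $\sqrt T$ rate is due to style alone. With one token per class, $\Psi_*=0$ and the proof of Theorem 2(i) gives $O(\log T)$.

### 3.4 Reweighting the loss does not close the gap

A *reweighted SFT rule* sees only $\pi$ and a demonstrated token $a^\star$. It uses
$$g_a=-\omega_a(\pi,a^\star)\,\pi_a\quad(a\ne a^\star),\qquad g_{a^\star}=-\sum_{a\ne a^\star}g_a .$$
The weights $\omega_a\in[0,1]$ are arbitrary functions that are unchanged under relabeling of the vocabulary. The rule is *responsive* if there is $\omega_0>0$ such that
$$\omega_a(\pi,a^\star)\ge\omega_0\quad\text{whenever}\quad\pi_a=\pi_{a^\star}\ge\frac1{2M}.$$

Responsiveness asks the rule to act when a likely rival is tied with the demonstration. Without a verifier, the rule cannot tell whether that rival is a paraphrase or an error. Ordinary SFT is responsive. So are the weights $\pi_{a^\star}$ (Wu et al., 2025), powers of $\pi_{a^\star}$ (Lin et al., 2025), and normalized entropy weights in the manner of Diao et al. (2026).

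**Theorem 5 (Lower bound for reweighted SFT).** *For every responsive rule there is a nonempty open set of fitted checkpoints with the following property. From each of them and for all large $T$, a deterministic stream of correct demonstrations causes $\Omega(\sqrt T)$ relapses of the prompt $-u$. Every other prompt in the stream has $P\ge0.99$ when it is presented.*

The proof is given in Appendix C.5.

The forgotten prompt has the largest possible margin. All of its losses between rehearsals come from training on prompts that the model already answers correctly.

## 4 Conclusion

The advantage of RFT over SFT in the linear-softmax model survives arbitrary checkpoints and sampled updates, and its worst-case size grows with the horizon. What matters is how a rule behaves once a prompt is solved. A rule that never enlarges the style logits there forgets at a logarithmic rate. A rule that does enlarge them can be driven to forget polynomially often, and responsive reweighting of demonstrations does not remove this effect.

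**Limitations.** The policy has one output token, fixed features and a constant step size. The margin assumption excludes Gaussian prompts, so our theorems do not contain those of Liang et al. (2026). The lower bounds use constructed streams that depend on the horizon, and we make no empirical claim about typical data. For unbiased teachers, the exact exponent at a fixed margin remains open.

## References

- Abernethy, J., Bartlett, P., Rakhlin, A., and Tewari, A. (2008). Optimal strategies and minimax lower bounds for online convex games. *COLT*.
- Balasubramanian, K. and Kasiviswanathan, S. P. (2026). A quantitative characterization of forgetting in post-training. arXiv:2603.12163.
- Bhattacharjee, R. and Manwani, N. (2019). Online algorithms for multiclass classification using partial labels. arXiv:1912.11367.
- Chen, H., Razin, N., Narasimhan, K., and Chen, D. (2026). Retaining by doing: The role of on-policy data in mitigating forgetting. *ICML*.
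- Diao, M., et al. (2026). Entropy-adaptive fine-tuning: Resolving confident conflicts to mitigate forgetting. arXiv:2601.02151.
- Evron, I., et al. (2023). Continual learning in linear classification on separable data. *ICML*.
- Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14.
- Joshi, N., Li, G., Bhandari, S., Kasiviswanathan, S. P., Ma, C., and Srebro, N. (2025). Learning to answer from correct demonstrations. arXiv:2510.15464.
- Jung, H., Cho, H., and Yun, C. (2025). Convergence and implicit bias of gradient descent on continual linear classification. *ICLR*.
- Kool, W., van Hoof, H., and Welling, M. (2019). Buy 4 REINFORCE samples, get a baseline for free! *ICLR Workshop*.
- Lai, S., et al. (2026). Reinforcement fine-tuning naturally mitigates forgetting in continual post-training. *ICML*.
- Liang, H., Jin, Y., Balasubramanian, K., and Lai, L. (2026). Learning style, forgetting semantics: A case study of SFT and RFT on classification tasks. arXiv:2610.02437.
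- Lin, J., et al. (2025). SFT doesn't always hurt general capabilities: Revisiting domain-specific fine-tuning in LLMs. Preprint.
- Luo, M.-L., et al. (2026). RL forgets! Towards continual policy optimization. arXiv:2607.04364.
- Mousavi-Hosseini, A. and Erdogdu, M. A. (2026). Post-training with policy gradients: Optimality and the base model barrier. arXiv:2603.06957.
- Musat, A.-A. and Boumal, N. (2026). Gradient descent reaches arbitrary accuracy in a fixed number of large steps on multiclass logistic regression. arXiv:2610.26748.
- Novikoff, A. B. (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.
- Prashant, P. P., Zhu, J., Creo, A., and Salimi, B. (2026). Fine-tuning without forgetting via loss-adaptive learning rates. arXiv:2605.20005.
- Shao, Z., et al. (2024). DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300.
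- Shenfeld, I., Pari, J., and Agrawal, P. (2026). RL's razor: Why online reinforcement learning forgets less. *ICLR*.
- Toneva, M., et al. (2019). An empirical study of example forgetting during deep neural network learning. *ICLR*.
- Uemura, S. and Suzuki, T. (2026). Learning without overwriting: A theory of self-distillation and supervised fine-tuning in continual reasoning. arXiv:2610.05200.
- Wu, Y., et al. (2025). On the generalization of SFT: A reinforcement learning perspective with reward rectification. arXiv:2508.05629.

## A Literature Review

**Theories of forgetting in post-training.** The closest work is Liang et al. (2026), from which we take the policy, the decomposition and the idea that style alone can cause semantic errors. Balasubramanian and Kasiviswanathan (2026) compare KL objectives on Gaussian mixtures. Uemura and Suzuki (2026) separate self-distillation from SFT on reasoning graphs. Prashant et al. (2026) bound one-step forgetting by the learning rate and the training loss. These works analyze particular rules, whereas Theorem 2 gives a criterion for a whole class of teachers.

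**Continual linear classification.** Evron et al. (2023) and Jung et al. (2025) study jointly separable tasks with one correct label. There is no style channel in that setting.

**Several correct answers.** Joshi et al. (2025) show that likelihood maximization can fail to generalize from correct demonstrations, and they give a different learner that succeeds. Bhattacharjee and Manwani (2019) prove perceptron bounds for partial labels. Our lower bounds concern gradient dynamics in a fixed dimension, where the policy class can make semantic errors arbitrarily rare.

**Techniques.** Our upper bounds follow Novikoff (1962). Controlling the cross term of that argument by an entropy appears in Musat and Boumal (2026) for a single correct label. Mousavi-Hosseini and Erdogdu (2026) prove margin bounds for SGD and policy-gradient variants with a unique correct response. Forcing $\sqrt T$ norm growth with nearly orthogonal updates is familiar from online convex games (Abernethy et al., 2008). Lemma B.3 is a standard drift estimate in the spirit of Hajek (1982). The new ingredients are the criterion (2), the proof that it is necessary, and the conversion of style growth into relapses.

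## B Supporting lemmas

For logits $\ell$, let $Z^+$ and $Z^-$ be the sums of $e^{\ell_a}$ over the correct and wrong classes. Then $\langle\pi^\pm,\ell\rangle=\log Z^\pm-\operatorname{Ent}(\pi^\pm)$, and both entropies lie in $[0,\log M]$. Since $Z^+/Z^-=P/\varepsilon$,
$$\langle\pi^+-\pi^-,\ell\rangle\le\log(M/\varepsilon).\tag{B.1}$$

Let $H=\{f\in\mathbb R^M:\sum_af_a=0\}$, with dimension $d=M-1$ and orthogonal projector $I_H$. Put $f_a=e_a-\mathbf 1/M\in H$. For a uniform permutation matrix $\Pi$, a vector $f\in H$ and a symmetric matrix $Y$ with $Y\mathbf 1=0$,
$$\mathbb E\,\Pi f=0,\qquad \mathbb E\,\Pi Y\Pi^\top=\frac{\operatorname{tr}Y}{d}I_H,\qquad \max f\ge\frac{\|f\|}{M}.\tag{B.2}$$
The second identity holds because the average has equal diagonal entries, equal off-diagonal entries and zero row sums. For the inequality, $(\max f)\mathbf 1-f$ is nonnegative, has sum $M\max f$, and projects onto $-f$.

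**Lemma B.1 (Perceptron inequality).** *Let $V_{t+1}=V_t+\eta g_tx_t^\top$, where $V_0$ is fixed, $x_t\in\mathcal X$, and the $g_t$ are bounded with entries summing to zero. Let $\kappa_t$ be the sum of $g_t$ over the correct class, and let $\bar\kappa_t$ be its mean given the past and the current task and prompt. Suppose that $\kappa_t\ge0$ and that, with the same conditioning,*
$$\mathbb E\big[2\langle g_t,V_tx_t\rangle+\eta\|g_t\|^2\big]\le\psi+2\bar\kappa_t\big(\log(MK/\bar\kappa_t)+2\eta\big)$$
*for some $\psi\ge0$. Then, with $L=\log(MKT)+2\eta$,*
$$A:=\eta\,\mathbb E\sum_{t<T}\kappa_t\le\frac{4D(V_0)+2\sqrt{\eta(1+\psi T)}}{\mu}+\frac{2L}{\mu^2}.$$

*Proof.* We have
$$\langle g_tx_t^\top,U\rangle=\frac{2\kappa_t|\langle u,x_t\rangle|}{\sqrt{2M}}\ge\mu\kappa_t\ge0 .$$
Subtracting $\gamma U$ with $\gamma\ge0$ from every $V_t$ therefore preserves the hypothesis. So we may assume $\|V_0\|_F=D:=D(V_0)$.

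Expand $\|V_{t+1}\|_F^2$ and use $\kappa\log(1/(\kappa T))\le1/(eT)$. Summing over $t$ gives
$$\mathbb E\|V_T\|_F^2\le D^2+\eta(1+\psi T)+2LA .$$
Since $\|U\|_F=1$,
$$\mu A-D\le\mathbb E\langle V_T,U\rangle\le D+\sqrt{\eta(1+\psi T)}+\sqrt{2LA}.$$
The claim follows from $\sqrt{2LA}\le\mu A/2+L/\mu$. ∎

From now on, $B$ is the $M\times p$ matrix with rows $\beta_a$ for $a\in\mathcal A_1$. Its columns lie in $H$. Put $V=W-B$ and $v=Bu$.

**Lemma B.2 (One-class streams have few errors).** *Run any imitation rule on class-1 prompts, and put $s_t=q_t-\pi_t^+$. Then $\pi^+_t=\operatorname{softmax}(B_tx_t)$ and*
$$B_{t+1}=B_t+\eta\,\hat g_tx_t^\top,\qquad \hat g_t=s_t+\varepsilon_t(\pi_t^+-\mathbf 1/M),\qquad\|\hat g_t\|\le\sqrt2.\tag{B.3}$$
*For every outcome and every $n\ge1$,*
$$\sum_{t<n}\varepsilon_t+\|V_n-V_0\|_F\le C\big(D(V_0)+\log(n+1)\big),$$
*where $C$ depends only on $M$, $m$ and $\eta$.*

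*Proof.* The class-1 block of $g$ is $q-P\pi^+$. It has norm at most $\sqrt2$ and mean $\varepsilon/M$. Centering it gives (B.3).

The remainder $g'=\varepsilon(\mathbf 1_{\mathcal A_1}/M-\pi^-)$ updates $V$, and $\|g'\|^2\le2\varepsilon^2$. By Jensen's inequality, the mean class-1 logit is at most $\log Z^+-\log M$. Also $\langle\pi^-,Vx\rangle\ge\log Z^--\log M$. Hence $\langle g',Vx\rangle\le\varepsilon\log(1/\varepsilon)$.

Fix an outcome and apply Lemma B.1 to the resulting deterministic sequence, with $\kappa_t=\varepsilon_t$, $\psi=0$ and $K=1$. Finally, $\|V_n-V_0\|_F\le\sqrt2\eta\sum_{t<n}\varepsilon_t$. ∎

**Lemma B.3 (Inward drift).** *Let $v_{t+1}=v_t+\Delta_t+\Delta'_t$ be adapted, and let $\tau\le n$ be a stopping time. Suppose that for $t<\tau$ we have $\|\Delta_t\|\le G$ and*
$$\mathbb E[\langle\Delta_t,v_t\rangle\mid\text{past}]\le-c\|v_t\|\quad\text{whenever }\|v_t\|\ge K_0,$$
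*where $c>0$. Put $K_1=\max(K_0,G^2/c)$. For $z>0$, with probability at least $1-n^2e^{-cz/G^2}$,*
$$\max_{t\le\tau}\|v_t\|\le\|v_0\|+K_1+G+z+\sum_{t<\tau}\|\Delta'_t\| .$$

*Proof.* If $t<\tau$ and $\|v_t\|\ge K_1$, put $\xi_t=\langle\Delta_t,v_t\rangle/\|v_t\|+c/2$. In this case, concavity of the square root gives $\|v_t+\Delta_t\|\le\|v_t\|+\xi_t$. Otherwise put $\xi_t=-c/2$.

Each $\xi_t$ has conditional mean at most $-c/2$ and conditional range of length at most $2G$. By the Azuma–Hoeffding inequality, a sum of $k$ consecutive terms exceeds $z$ with probability at most
$$\exp\Big(-\frac{(z+ck/2)^2}{2G^2k}\Big)\le e^{-cz/G^2}.$$
Exclude this event for all of the at most $n^2$ intervals.

Given $j\le\tau$, take the least $i\le j$ such that $\|v_t\|\ge K_1$ for all $i\le t<j$. Either $i=0$ or $\|v_i\|\le K_1+G+\|\Delta'_{i-1}\|$. Summing the increments from $i$ to $j$ proves the claim. ∎

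Fix a unit vector $u'\perp u$. Let $E=\{u,u'\}^\perp$, so that $\dim E>d$, and let $B_E$ be $B$ with its rows projected onto $E$. Put
$$\sigma(B_E)=\min_{f\in H,\ \|f\|=1}\|B_E^\top f\|,\qquad x^\circ=-mu+u'/2 .$$
If $\sigma(B_E)\ge R$, every $f\in H$ equals $By$ for some $y\in E$ with $\|y\|\le\|f\|/R$. We also fix an $M\times p$ matrix $J$ with rows in $E$ and $JJ^\top=I_H$.

**Lemma B.4 (Large style yields relapses).** *There are $c,R_*>0$, depending only on $M$ and $\eta$, with the following property. Suppose $R\ge R_*$ and*
$$\sigma(B_E)\ge R,\qquad\|V\|_F+\|Bu\|+\|Bu'\|\le\frac{R}{1000M}.$$
*Then, under any imitation rule, some continuation of at most $R/(32\eta)$ steps causes at least $cR$ relapses of $x^\circ$, whatever targets are drawn.*

*Proof.* **Step 1: prompts with a prescribed error.** For $a\in\mathcal A_1$, use the current $B$ to choose $y_a\in E$ with $By_a=(R/2)f_a$ and $\|y_a\|\le1/2$. The prompts
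$$x_a^\pm=-mu\pm u'/2+y_a$$
lie in $\mathcal X$ and have class $0$.

A step changes any logit on any prompt by at most $\eta$. For the next $R/(32\eta)$ steps, the logits on $x_a^\pm$ therefore stay within $R/16$ of $(R/2)f_a$ in every coordinate. Token $a$ then exceeds every other token by at least $R/8$. So $\|\pi-e_a\|_\infty\le\xi:=2Me^{-R/8}$.

**Step 2: moving the lead.** A *positive block* presents $x_a^+$ once for each $a\in\mathcal A_1$. A *negative block* does the same with $x_a^-$. Over either block, $\sum g$ equals $\sum q-\mathbf 1_{\mathcal A_1}$ up to $M\xi$ in each coordinate, and $\sum q$ is nonnegative and supported on $\mathcal A_0$.

The logits on $x^\circ$ change by $\eta(m^2\pm1/4)\sum g$. The factor $m^2\pm1/4$ has the indicated sign and absolute value at least $3/16$. Take $R_*$ large enough that $\frac3{16}(1-2M\xi)\ge\frac16$. Then a positive block raises the lead on $x^\circ$ by at least $\eta/6$, and a negative block lowers it by at least $\eta/6$.

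**Step 3: counting.** A round has four parts:

1. Run positive blocks until the lead is at least $\Lambda+2\eta$.
2. Present $x^\circ$.
3. Run negative blocks until the lead is at most $-\Lambda$.
4. Present $x^\circ$ again.

One step changes the lead by at most $2\eta$, so every round contains a relapse. The initial lead has absolute value at most $R/(500M)$. The first round therefore takes at most $6R/(500\eta)+C$ steps, and each later round takes at most $C$ steps, where $C=C(M,\eta)$. Since $6/500<1/32$, at least $cR$ rounds fit. ∎

## C Proofs of the main results

In the lower bounds, any steps left over at the end of a construction are filled arbitrarily.

### C.1 Proof of Theorem 1

Here $\kappa=\lambda$ and $\|g\|^2\le2\lambda$. By (1) and (B.1),
$$\mathbb E\langle g,Wx\rangle=\bar\kappa\langle\pi^+-\pi^-,Wx\rangle\le\bar\kappa\log(MK/\bar\kappa).$$
So Lemma B.1 applies to $W$ with $\psi=0$.

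Moving the logits in a direction $h$ changes $P$ at the rate $P\varepsilon\langle\pi^+-\pi^-,h\rangle$, whose absolute value is at most $\|h\|_\infty/2$. Step $t$ changes each logit on each prompt by at most $\eta\lambda_t$. The expected sum in the theorem is therefore at most $A/2$, which is the stated bound. That sum dominates $F_T(\mathcal D)$ for every $\mathcal D$. ∎

### C.2 Proof of Theorem 2

**Part (i).** Write $g=s+\varepsilon(\pi^+-\pi^-)$ with $s=q-\pi^+$. Then $\kappa=\varepsilon$ and $\langle s,Wx\rangle=\langle s,\log\pi^+\rangle$. Moreover,
$$\|g\|^2\le\|s\|^2+2\varepsilon\langle s,\pi^+\rangle+2\varepsilon^2\le\|s\|^2+4\varepsilon .$$
By (B.1) and (2),
$$\mathbb E\big[2\langle g,Wx\rangle+\eta\|g\|^2\big]\le\Psi(\Pi^{-1}\pi^+)+2\varepsilon\big(\log(M/\varepsilon)+2\eta\big).$$
Lemma B.1 with $\psi=\Psi_*$ and $K=1$ bounds $\mathbb E\sum_t\varepsilon_t$. The term of $F_T(\mathcal D)$ that ends at step $t$ is at most $1-a_{\mathcal D_t}(W_t)$, which is the conditional mean of $\varepsilon_t$. This proves part (i).

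**Parts (ii) and (iii).** We grow $B_E$ in every style direction while keeping $v=Bu$ small, and then apply Lemma B.4.

**Step 1: the checkpoints.** Take all $W_0$ at Frobenius distance less than $1$ from $\gamma U+(R_0+1)J$, with $J$ placed on class $1$. They satisfy
$$\sigma(B_E)\ge R_0,\qquad \|v\|,\ \|Bu'\|,\ D(V_0)\le1 .$$
We will choose $R_0$ large, and then choose $\gamma$ so large that all these checkpoints are fitted. In Steps 2 to 4, the constants $c,C$ may depend on $M,m,\eta,Q$, but not on $R_0$ or $\gamma$.

**Step 2: prescribing the style logits.** Let $\ell\in H$, and suppose $\sigma(B_E)\ge2(\|\ell\|+\|v\|)$. Then $By=\ell-mv$ has a solution $y\in E$ with $\|y\|\le1/2$. Since $\dim E>d$, we can add to $y$ a vector of $E\cap\ker B$ so that $x=mu+y$ has norm $1$. This class-1 prompt satisfies $Bx=\ell$. Training on it leaves $Bu'$ unchanged.

Put $S=vv^\top+B_EB_E^\top$. By (B.3), for bounded $\ell$ such a step gives
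$$S^+=S+Y+O(\varepsilon),\qquad v^+=v+\eta ms+O(\varepsilon),\qquad Y=\eta(s\ell^\top+\ell s^\top)+\eta^2ss^\top .\tag{C.1}$$

**Step 3: growth and steering.** Choose $r^\circ$ with $\Psi(r^\circ)\ge\Psi_*/2$, and put $\nu=\eta\Psi_*/(4d)$. A *growth step* draws a uniform renaming $\Pi$ and prescribes $\ell=\Pi I_H\log r^\circ$. Then $\pi^+=\Pi r^\circ$ and $s=\Pi(q'-r^\circ)$ with $q'\sim Q(r^\circ)$. By (B.2),
$$\mathbb Es=0,\qquad\mathbb EY=\frac{\eta\Psi(r^\circ)}dI_H\succeq2\nu I_H .$$
If $Q$ is unbiased, we use only growth steps.

If $Q$ is biased, choose $r^\dagger$ whose mean residual $s^\dagger=\mathbb E_{q'\sim Q(r^\dagger)}q'-r^\dagger$ is nonzero. A *steering step* takes the renaming $\Pi$ that minimizes $\langle\Pi s^\dagger,v\rangle$ and prescribes $\ell=\Pi I_H\log r^\dagger$. For a unit vector $f\in H$ and uniform $\Pi$, the variable $\langle\Pi s^\dagger,f\rangle$ has mean zero and positive variance by (B.2). Its minimum is therefore negative. By compactness of the unit sphere, a steering step has $\mathbb E\langle s,v\rangle\le-c\|v\|$.

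We steer with a small fixed probability and take a growth step otherwise. Since $Y$ is bounded, this probability can be chosen so that, given the past,
$$\mathbb EY\succeq\nu I_H,\qquad\mathbb E\langle s,v\rangle\le-c\|v\| .\tag{C.2}$$
The first inequality also holds in the unbiased case.

**Step 4: doubling.** Put $\delta=1/(4000M)$ and $R_k=2^kR_0$. Epoch $k$ has $n_k=\lceil4R_k^2/\nu\rceil$ steps, and $n_k\le5R_k^2/\nu$ once $R_0^2\ge\nu$. Suppose the epoch starts with
$$S\succeq R_k^2I_H,\qquad\|v\|\le\delta R_k .\tag{C.3}$$
This holds for $k=0$ if $R_0\ge1/\delta$.

Abort the construction as soon as $S\not\succeq\frac12R_k^2I_H$ or $\|v\|>2\delta R_k$. Before that time, $\sigma(B_E)\ge R_k/2$, so Step 2 is available when $R_0$ is large. All processes below are stopped on abortion.

The time elapsed through epoch $k$ is at most $CR_k^2$. By Lemma B.2, the $O(\varepsilon)$ terms in (C.1) total at most $C\log R_k$.

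By Doob's inequality, the martingale part of $\sum Y$ stays below $R_k^2/4$ in Frobenius norm throughout the epoch, except with probability $Cn_k/R_k^4\le C/R_k^2$. On this event, (C.2) shows that after $j$ steps
$$S\succeq\big(\tfrac34R_k^2-C\log R_k+\nu j\big)I_H\succeq\big(\tfrac12R_k^2+\nu j\big)I_H .$$

It remains to keep $\|v\|\le2\delta R_k$.

- If $Q$ is biased, apply Lemma B.3 with $z=\delta R_k/2$. The failure probability is at most $n_k^2e^{-cR_k}\le C/R_k^2$.
- If $Q$ is unbiased, then $\sum\eta ms$ is a martingale, and $\mathbb E\|\eta ms\|^2=\eta m^2\Psi(r^\circ)\le4d\nu m^2$. By Doob's inequality, its norm exceeds $\delta R_k/2$ during the epoch with probability at most $C_1m^2$, where $C_1=80d/\delta^2$ depends only on $M$.

When both controls hold, the epoch is not aborted and it ends with (C.3) for $k+1$. The terms $C/R_k^2$ have an arbitrarily small sum when $R_0$ is large. So in the biased case all epochs succeed with probability at least $1/2$.

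In the unbiased case, put $m_0=(8C_1)^{-1/2}$ and let $m\le m_0$. Epoch $j$ succeeds with conditional probability at least $(1-C_1m^2)(1-2C/R_j^2)$. The first $k$ epochs therefore succeed with probability at least $\frac12e^{-2C_1m^2k}$.

**Step 5: relapses.** Let $k$ be the largest integer with $R_k^2\le\nu T/4$. Then $R_k>\sqrt{\nu T}/4$ and $k\le\log T$. The first $k$ epochs take at most $5R_k^2/(3\nu)\le T/2$ steps.

Suppose they succeed, and put $R=R_k/2$. By (C.3), $\sigma(B_E)\ge R$ and $\|v\|\le R/(2000M)$. By Lemma B.2, $\|V\|_F+\|Bu'\|=O(\log T)$. For large $T$, Lemma B.4 applies and its continuation fits in the remaining steps. It gives at least $c(M,\eta)\sqrt{\Psi_*T}$ relapses.

This event has probability at least $1/2$ for a biased teacher and at least $\frac12T^{-2C_1m^2}$ for an unbiased one. Parts (ii) and (iii) follow, the latter with $C=2C_1$. ∎

### C.3 Proof of Corollary 3

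At the uniform $r$ we have $\Psi(r)=\eta\,\mathbb E\|q-\mathbf 1/M\|^2$. This is positive for a nonuniform fixed target. It is also positive for an empirical distribution, which is a point mass with positive probability. This proves (iii) and one direction of (i).

Now put $\tau=1/\theta$, $\ell=\log r$ and $s=\operatorname{softmax}(\tau\ell)-r$. The case $\tau=0$ is the uniform target. The log-sum-exp function is convex, and its Hessian has norm at most $1/2$. Co-coercivity of its gradient gives
$$(\tau-1)\langle s,\ell\rangle\ge2\|s\|^2 .$$
For $0\le\tau<1$ this implies $\Psi(r)\le(\eta-4)\|s\|^2\le0$. For $\tau=1$ we have $s=0$.

For $\tau>1$,
$$\langle s,\ell\rangle=\int_1^\tau\operatorname{Var}_{a\sim\operatorname{softmax}(t\ell)}(\ell_a)\,dt .$$
A fixed nonconstant $\ell$ shows that the teacher is biased and that $\Psi_*>0$. It also gives $\Psi_*\ge c(\tau-1)$ for $\tau\le2$.

With $r'=\operatorname{softmax}(t\ell)$, the integrand is at most $t^{-2}\sum_ar'_a\log^2r'_a\le M$. Together with co-coercivity, this gives
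$$\Psi_*\le\big(2+\eta(\tau-1)/2\big)M(\tau-1).$$
The same estimate gives $\mathrm{KL}(q\|r)\le\langle s,\log q-\log r\rangle\le M(\tau-1)^2$, as stated in Section 3.2. ∎

### C.4 Proof of Theorem 4

**Step 1: the tasks.** Put
$$\bar\rho=\rho-\mathbf 1/M,\qquad\chi=\|\bar\rho\|^2/d\in(0,1],\qquad\zeta=\sqrt{\chi/(2\eta T)} .$$
At each step, draw a uniform renaming $\Pi$ and present
$$x=mu+\zeta J^\top\Pi\bar\rho .$$
For large $T$ this is a class-1 prompt in $\mathcal X$. Its target has mean $\Pi\rho$. Fix a unit vector $f^\circ\in H$, and put $x_{\rm old}=-mu+J^\top f^\circ/2$.

**Step 2: RFT.** For large $T$, we have $\langle x,x_{\rm old}\rangle\le-m^2+\zeta/2<0$. An RFT update on $x$ has $g\ge0$ on $\mathcal A_1$ and $g\le0$ on $\mathcal A_0$. On $x_{\rm old}$ it can therefore only lower wrong logits and raise correct ones. This proves (ii).

**Step 3: off-axis growth under SFT.** Put $G=BJ^\top$. By (B.3),
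$$Bx=mv+\zeta G\Pi\bar\rho,\qquad G^+=G+\eta\zeta\,\hat g(\Pi\bar\rho)^\top .$$
For $t\le n$ and large $T$,
$$\zeta\|G_t\|_F\le\zeta\|W_0\|_F+\sqrt2\eta\zeta^2n\le\chi/2 .$$
Softmax is $1$-Lipschitz, so $\|\pi^+-\operatorname{softmax}(mv)\|\le\chi/2$. The vector $v$ does not depend on the fresh $\Pi$. By (B.2), given the past,
$$\mathbb E[s(\Pi\bar\rho)^\top]=\chi I_H-\mathbb E\big[(\pi^+-\operatorname{softmax}(mv))(\Pi\bar\rho)^\top\big].$$
The last term has operator norm at most $\chi/2$.

The martingale part of $G_n$ has mean squared norm at most $2\eta^2\zeta^2n=O(1)$. By Lemma B.2, the terms containing $\varepsilon_t$ contribute $O(\zeta\log T)$. Hence, with probability $1-o(1)$,
$$f^\top G_nf\ge R:=\eta\zeta n\chi/3=\Theta(\sqrt T)\qquad\text{for all unit }f\in H .$$
In particular, $\sigma(B_E)\ge R$ and $\|G_nf^\circ\|\ge R$.

**Step 4: the on-axis style stays small.** Since $\mathbb E\,\Pi\rho=\mathbf 1/M$, we have $\mathbb E\langle s,v\rangle=-\mathbb E\langle\pi^+,v\rangle$. Also $\langle\pi^+,Bx\rangle\ge\max(Bx)-\log M$ and $\|Bx-mv\|\le1$. By (B.2),
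$$m\langle\pi^+,v\rangle\ge m\|v\|/M-2-\log M .$$
So Lemma B.3 applies with $\Delta_t=\eta ms_t$. Take $z$ to be a large multiple of $\log T$ and use Lemma B.2. With probability $1-o(1)$,
$$\|v_n\|+\|V_n\|_F+\|B_nu'\|=O(\log T).$$

**Step 5: conclusion.** On $x_{\rm old}$, the class-1 logits equal $G_nf^\circ/2+O(\log T)$, and the class-0 logits are $O(\log T)$. By (B.2), some wrong token has logit at least $R/(2M)-O(\log T)$. This proves (i).

The hypotheses of Lemma B.4 also hold, which gives $\Omega(\sqrt T)$ relapses. Theorem 2(i) supplies the matching upper bound. ∎

### C.5 Proof of Theorem 5

This proof uses the styles of both classes. Let $H_2=H\oplus H\subset\mathbb R^{2M}$. For each token $a$, let $f_a\in H_2$ be $e_a$ centered within its class. Then $\sum_af_af_a^\top=I_{H_2}$, and the $f_a$ sum to zero within each class.

Put $v=\beta u$ and $\beta^\perp=\beta(I-uu^\top)$. Define $\sigma(\beta^\perp)$ as before, with $H_2$ in place of $H$.

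**Step 1: checkpoints and lessons.** Since $p\ge2M$, there is a matrix $J_2$ with rows orthogonal to $u$ and $J_2J_2^\top=I_{H_2}$. Put $K_0=1+\eta M$. Take all $W_0$ at distance less than $1$ from $\gamma U+(3K_0+1)J_2$, with $\gamma$ large. These checkpoints are fitted, and they satisfy $\sigma(\beta^\perp)\ge3K_0$ and $\|v\|\le1$.

Whenever $\sigma(\beta^\perp)\ge2\|v\|$, there is $y\perp u$ with $\beta y=-v/2$ and $\|y\|\le1/4$. Let $\varsigma_a=1$ on $\mathcal A_1$ and $\varsigma_a=-1$ on $\mathcal A_0$. A *lesson on $a$* presents
$$x=\varsigma_a(u/2+y)$$
with the correct demonstration $a$. Since $\beta x=0$, the policy on $x$ is uniform within each class. The stream will consist of lessons and of presentations of $-u$ with any correct demonstration.

**Step 2: lessons are answered correctly.** Let $\tilde x$ be a presented prompt multiplied by the sign of $\langle u,x\rangle$. Any two such vectors have inner product at least $1/4-1/16=3/16$.

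Each step adds $(2\eta/M)\kappa\tilde x$ to $\Delta\alpha$, where $\kappa\in[0,\varepsilon]$ is the sum of $g$ over the correct class. On a lesson, $\log(P/\varepsilon)=\langle\Delta\alpha,\tilde x\rangle$. Put $\Sigma_t=\sum_{j<t}\kappa_j$ and $c_0=3\eta/(8M)$. For large $\gamma$, every lesson therefore has
$$\varepsilon_t\le\min(0.01,\omega_0/4)\,e^{-c_0\Sigma_t}.\tag{C.4}$$
While only lessons are presented, (C.4) shows that $e^{c_0\Sigma_t}$ increases by at most $e^{c_0}-1$ per step. During that time, $\|\Delta\alpha\|=O(\log T)$.

By symmetry of the weights, the update in a lesson takes one value $-A_1$ on the other correct tokens and one value $-A_2$ on the wrong tokens. Responsiveness and (C.4) give
$$A_1\ge\frac{\omega_0}{2M},\qquad0\le A_2\le\frac{\omega_0}{4M}.$$
The style update is $\beta^+=\beta+\eta wf_ax^\top$, where $w=M(A_1+A_2)\in[\omega_0/2,1]$.

**Step 3: growth.** Let $N_a$ be the sum of $w$ over past lessons on $a$, and put $N=\min_aN_a$. For $\lfloor T/2\rfloor$ steps, give a lesson on a token with $N_a=N$. Then $0\le N_a-N\le1$ for all $a$, and $N\ge\omega_0t/(4M)-1$ after $t$ steps. Moreover,
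$$v=v_0+\frac\eta2\sum_a\varsigma_a(N_a-N)f_a,\qquad\text{so}\qquad\|v\|\le K_0 .$$

Because $\beta x=0$, a lesson adds exactly $\eta^2w^2\|x\|^2f_af_a^\top$ to $\beta\beta^\top$. Here $w^2\|x\|^2\ge w\omega_0/8$. Since $\beta^\perp\beta^{\perp\top}=\beta\beta^\top-vv^\top$,
$$\sigma(\beta^\perp)^2\ge9K_0^2-K_0^2+\frac{\eta^2\omega_0}{8}N .$$
By induction, every one of these lessons is available. At the end, $\sigma(\beta^\perp)\ge R$ for some $R=\Theta(\sqrt T)$, and the lead on $-u$ is $O(\log T)$ in absolute value.

**Step 4: relapses.** Since $\|g\|\le\sqrt2$, the next $\lfloor R/(8\eta)\rfloor$ steps change $\beta$ by less than $R/5$ in Frobenius norm. For large $T$, lessons remain available throughout, and (C.4) still holds for them.

A lesson on $a$ changes the logits on $-u$ by $-\frac\eta2\varsigma_ag$. This gives two moves.

- Give a lesson on a class-0 token whose logit on $-u$ is largest in its class. That logit rises by at least $\eta A_1/2$, and no class-1 logit rises. The lead increases by at least $\eta\omega_0/(4M)$.
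- Pick a class-1 token whose logit on $-u$ is largest in its class, and give a lesson on a different class-1 token. The picked logit rises by $\eta A_1/2$, and every class-0 logit rises by $\eta A_2/2$. The lead decreases by at least $\eta\omega_0/(8M)$.

Run the rounds from Step 3 of Lemma B.4, with these two moves in place of the blocks. One step changes the lead by at most $2\eta$. The first round takes $O(\log T)$ steps, and each later round takes $O(1)$ steps. We obtain $\Omega(R)=\Omega(\sqrt T)$ relapses of $-u$. ∎
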